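# Singular Hessians and the Number of Local Optima in k-Mean Clustering

Claude

*Autonomous unpublished manuscript*

A sample of $n$ points is divided into a fixed number $k\ge2$ of groups by the $k$-mean method. The usual algorithm stops at a local optimum of the within group sum of squares, and this paper counts the local optima that lie near the population optimum. When the latter is unique, the count is shown to be bounded in probability if the population Hessian is nonsingular, and to tend to infinity in probability if it is singular, whatever the nature of the singularity. This is proven in every fixed dimension for Lipschitz densities with exponentially decaying tails. On the line it is proven for all distributions with finite variance and a positive continuous density near the optimal cut points.

On the line, under a further Lipschitz and regular variation condition, the limit law in the singular case is also found. The count, multiplied by a determinant evaluated at the estimate, is asymptotically standard exponential. For the double exponential distribution with $k=2$, the total number of local optima divided by $n^{1/4}$ converges in law to $\mathcal E/\sqrt{2|\xi|}$, where $\mathcal E$ and $\xi$ are independent standard exponential and normal variables.

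*Key words and phrases:* Lloyd's algorithm, local optima, singular Hessian, branching process, occupation time, double exponential distribution.

## 1. Introduction

Let $X_1,\dots,X_n$ be a sample from a distribution $F$ on $\mathbb R^d$ with finite second moment. For a vector $c=(c_1,\dots,c_k)$ of centers, the population and sample within group sums of squares are

$$W(c)=\int\min_j|x-c_j|^2\,dF(x),\qquad W_n(c)=\frac1n\sum_i\min_j|X_i-c_j|^2 .$$

Let $\mu$ and $\mu_n$ minimize them, and let $H(c)$ be the Hessian of $W$.

Call $c$ a *local optimum* if every observation has exactly one nearest center, no group is empty, and each center is the mean of its group. Lloyd's algorithm stops at any such vector. Among vectors with distinct centers and no empty group, these are the local minimizers of $W_n$ (compare [17]). Indeed, $W_n$ is a minimum of finitely many quadratics, and at a local minimizer every active one must be stationary, which excludes ties. Let $N_n(U)$ be the number of local optima in a set $U$, with relabellings identified.

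Hartigan [6] and Pollard [12] proved the asymptotic normality of the $k$-mean estimators when $H(\mu)$ is nonsingular. Serinko and Babu [18] found that this condition fails for the double exponential distribution. They showed that on the line the kernel of the Hessian is at most one-dimensional, and they derived slower rates and non-Gaussian limits. Radchenko [14] treated a singular example in the plane.

These theorems describe $\mu_n$, whereas the algorithm returns some local optimum. For smooth losses with nondegenerate critical points, sample and population critical points correspond one to one in large samples [10]. But $W_n$ has a crease wherever an observation changes group, and simulations show many local optima [20]. Their number is at most polynomial in $n$ for fixed $k$ and $d$ [7]. In very high dimension almost every partition can be one [9, 19]. The local minimizers of $W$ itself are studied in [13], and Reeds [15] counted the local maxima of the Cauchy likelihood. None of these works treats the count at a singular optimum.

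It is shown here that the condition which separates regular from nonregular estimation also decides whether the local optima proliferate. If $\mu$ is unique and $U$ is a small neighborhood of it, then

$$N_n(U)=O_p(1)\ \text{ if }\det H(\mu)\ne0,\qquad N_n(U)\xrightarrow{P}\infty\ \text{ if }\det H(\mu)=0 .$$

On the line this needs only the three basic assumptions of [18] (Theorem 2). In any dimension it holds for Lipschitz densities with exponentially decaying tails, with no condition on the rank of $H(\mu)$ or on the higher order terms of $W$ (Theorem 4). On the line, under a Lipschitz and regular variation condition, the count has an exponential limit law after a random normalization (Theorem 3). For $d\ge2$ the proof gives a logarithmic lower bound, and the exact order is not determined.

The mechanism on the line is simple. Moving one observation across a cut point shifts the means by $O(1/n)$, and this carries a Poisson number of further observations across. The resulting branching process is critical exactly when the Hessian is singular. The count then becomes an occupation time of the kind studied by Darling and Kac [3].

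In higher dimensions there is no ordering to exploit. The proof rests instead on the fact that pulling two points of one group towards each other preserves the global optimum. A related invariance, under shrinking a group towards its center, appears in [8]. When the Hessian is singular, such contractions create a new local optimum at any one of many distances from $\mu_n$, at a bounded cost in probability.

Section 2 contains the assumptions and three lemmas. The double exponential distribution is treated in Section 3, general univariate distributions in Section 4, and multivariate distributions in Section 5. The lemmas are proven in Appendices A and B. Throughout, $C$ and $\gamma$ are positive constants which may change from line to line, and $\mathcal E$ and $\xi$ are independent standard exponential and normal variables.

## 2. Assumptions and Preliminary Results

Until Section 5, $d=1$ and $r=k-1$. For cut points $x_1<\dots<x_r$, with $x_0=-\infty$ and $x_k=\infty$, let $P_j(x)$ and $m_j(x)$ be the probability and conditional mean of $(x_{j-1},x_j]$. Put

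$$S_j(x)=\tfrac12\{m_j(x)+m_{j+1}(x)\},\qquad j=1,\dots,r .$$

A subscript $n$ denotes the empirical version. Let $q$ and $\hat q_n$ be the vectors of midpoints of consecutive centers of $\mu$ and $\mu_n$. The first three assumptions are those of [18].

(H1) $F$ has a finite second moment.

(H2) $W$ has a unique minimizer, up to labelling.

(H3) $F$ has a positive continuous density $f$ near each $q_j$.

With probability one, passing to midpoints identifies the local optima near $\mu$ with the fixed points of $S_n$ near $q$. The Jacobian $A(x)$ of $S$ has entries $a_{jl}(x)f(x_l)$, where

$$2a_{jl}=\frac{x_l-m_l}{P_l}\,I(j\in\{l-1,l\})+\frac{m_{l+1}-x_l}{P_{l+1}}\,I(j\in\{l,l+1\}).\tag{1}$$

It is nonnegative, tridiagonal and irreducible. It is diagonally similar to the matrix $M(x)$ with entries $f(x_j)a_{jl}(x)$. An omitted argument means $x=q$.

The between group sum of squares $B$ satisfies $\partial B/\partial x_j=2f(x_j)(m_{j+1}-m_j)(S_j-x_j)$. Since $q$ maximizes $B$, the eigenvalues of $A$ are real and at most 1. Also $H(\mu)=2\,\mathrm{diag}(P_j)(I-A')$, where $A'$ and $A$ are products of the same two matrices in opposite orders. Hence $H(\mu)$ is singular exactly when the Perron root of $A$ is 1.

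A star will denote deletion of the first coordinate, or of the first row and column. When $k=2$ starred objects are absent and their determinants are 1. By the Perron–Frobenius theorem $A_*$ has spectral radius less than 1. So $y=S_*(s,y)$ has a unique local solution $\eta(s)$, which is increasing. Put $x(s)=(s,\eta(s))$ and $g(s)=s-S_1(x(s))$. The Schur complement formula gives

$$g'(s)=\frac{\det(I-A(x(s)))}{\det(I-A_*(x(s)))}.\tag{2}$$

The derivative of $B(x(s))$ has the sign of $-g(s)$. By (H2), $g$ therefore takes negative values arbitrarily near $q_1$ on the left, and positive values arbitrarily near $q_1$ on the right.

The limit law needs one more assumption. It is a differentiated form of the regularly varying case of (H4) in [18].

(H4′) $f$ is Lipschitz near each $q_j$, and $g'(q_1+t)$ and $g'(q_1-t)$ are positive and regularly varying as $t\downarrow0$.

**Remark 1.** Under (H1)–(H3), condition (H4′) holds if on each side of each $q_j$ the density agrees with a function analytic at $q_j$. For then $g$ is analytic on each side of $q_1$, and it does not vanish identically on either.

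Choose $q_1^-<q_1<q_1^+$ with $g(q_1^-)<0<g(q_1^+)$. Fix a positive vector $v$ with $(A_{21},\dots,A_{r1})^T+A_*v<v$, and put $q_*^\pm=q_*\pm(q_1^+-q_1^-)v$. If the *box* $[q^-,q^+]$ is small, $S_*$ maps it into the interior of $[q_*^-,q_*^+]$. Let the box shrink to $q$ so slowly that these strict inequalities hold with margin $1/\log n$.

Near $q$, $S_n\to S$ uniformly. So if $q$ is an isolated fixed point of $S$ and $U$ is a small neighborhood of $\mu$, the shrinking can also be made so slow that, with probability tending to one, $N_n(U)$ is the number of fixed points of $S_n$ in the box. By consistency [11], $\hat q_n$ is then one of them.

Let $\varepsilon_n=n^{-1/2}\log n$. By Donsker's theorem, the event $\Omega_n$ that

$$\max_j\{|P_{nj}(x)-P_j(x)|+|m_{nj}(x)-m_j(x)|\}\le\varepsilon_n\tag{3}$$

throughout the box has probability tending to one. On $\Omega_n$, when $x_l$ increases past an observation,

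$$nS_{nj}\text{ increases by }a_{jl}(x)(1+O(\varepsilon_n)).\tag{4}$$

In particular $S_n$ is monotone in the box. Define

$$\ell=\big(1,\,(A_{12},\dots,A_{1r})(I-A_*)^{-1}\big),\qquad w_n=\sqrt n\,\ell\cdot(S_n-S)(q^-).$$

Then $w_n\Rightarrow\sigma\xi$, where $\sigma^2=\sum_{j=1}^k(\ell_{j-1}+\ell_j)^2\sigma_j^2/(4P_j)>0$. Here $\ell_0=\ell_k=0$ and $\sigma_j^2$ is the variance within the $j$th group. By asymptotic equicontinuity, $\sqrt n(S_n-S)$ varies by $o_p(1)$ over the box. Linearization therefore shows that, uniformly over all $(s,y)$ in the box with $y=S_{n*}(s,y)$,

$$y-\eta(s)=O_p(n^{-1/2}),\qquad \sqrt n\{s-S_{n1}(s,y)\}=\sqrt n\,g(s)-w_n+o_p(1).\tag{5}$$

Call $(q_j^-,q_j^+]$ the $j$th *window*. Let $T_n$ list the numbers and sums of the observations in the $k$ groups cut out by $q^-$. In the box, $S_n(x)$ is determined by $T_n$ and the observations in the intervals $(q_j^-,x_j]$.

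**Lemma 1.** *Under (H1)–(H3), the joint law of $T_n$ and the observations in the windows is within $o(1)$ in total variation of the law under which those observations form a Poisson process of intensity $nf$, independent of $T_n$.*

The latter law is used in Sections 3 and 4, with the Poisson process continued beyond the right ends of the windows.

The box is now *scanned* from left to right. Let $s_0=q_1^-$, let $s_1<s_2<\cdots$ be the points of the first window, and put $G_{i+1}=n(s_{i+1}-s_i)$. Let $y_i=(y_{i2},\dots,y_{ir})$ be the least solution in the box of $y=S_{n*}(s_i,y)$, and put

$$Z_i=n\{s_i-S_{n1}(s_i,y_i)\}.$$

One reaches $y_i$ by iterating a monotone map, starting from $y_{i-1}$, or from $q_*^-$ if $i=0$. This uses only $T_n$ and the points to the left of the components of $(s_i,y_i)$. Let $\mathcal F_i$ be this information. By the strong Markov property, applied after each iteration, the remaining points are Poisson given $\mathcal F_i$.

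The scan is halted at a state which is outside the box or violates (3). It is also halted, with the last increment of $Z$ set to zero, if in a step $i\ge1$ either $G_i$ or the number of points passed exceeds $\log^2n$.

**Lemma 2.** *Assume (H1)–(H3). With probability tending to one the scan runs until $s_i>q_1^+$. While it runs, the following hold conditionally on $\mathcal F_i$, uniformly in $i$ and the past.*

(i) *$Z_{i+1}-Z_i=G_{i+1}-\Delta_{i+1}$ with $\Delta_{i+1}\ge0$. Apart from a halting step, $\Delta_{i+1}$ has a uniformly exponential tail, also given $G_{i+1}$. The law of $Z_{i+1}-Z_i$ converges to that of a fixed variable $Y$ having a density.*

(ii) *The mean of $Z_{i+1}-Z_i$ is $g'(s_i)/f(s_i)+o(1)$. The error is $O(\varepsilon_n)$ if $f$ is Lipschitz near each $q_j$.*

(iii) *With probability at least $\gamma$, every component of $y_{i+1}-y_i$ exceeds $\gamma/n$.*

Under (H4′), let $t_n$ be the small solution of $\sqrt n\,g(q_1+t_n)=w_n$, and put $\delta_n=g'(q_1+t_n)/f(q_1)$. Statements conditional on $T_n$ are meant to hold uniformly on a set of values of $T_n$ whose probability tends to one.

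**Lemma 3.** *Assume (H1)–(H3), (H4′) and $\det H(\mu)=0$. There is a sequence $\beta_n\to0$ with the following property. Let $I_n$ be the set of indices of the scan with $|s_i-q_1-t_n|\le\beta_n|t_n|$, and let $\mathcal L_n(\varphi)=\delta_n\sum_{i\in I_n}\varphi(Z_i)$. Then, conditionally on $T_n$:*

(i) *$\delta_n\to0$ and $\varepsilon_n=o(\delta_n)$. With probability tending to one, every fixed point in the box has its first coordinate in some $[s_i,s_{i+1})$ with $i\in I_n$, and within $\beta_n|t_n|$ of $q_1+t_n$.*

(ii) *$E\,\mathcal L_n(e^{-\gamma|\cdot|})=O(1)$ for each $\gamma>0$.*

(iii) *$\mathcal L_n(\varphi)\Rightarrow\mathcal E\int\varphi(z)\,dz$ if $\varphi$ is almost everywhere continuous and $|\varphi(z)|\le Ce^{-\gamma|z|}$.*

## 3. The Double Exponential Distribution with $k=2$

In this case all local optima can be counted, wherever they lie.

**Theorem 1.** *Let $f(x)=\frac12e^{-|x|}$ and $k=2$, and let $N_n$ be the total number of local optima. Then*

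$$\big(n^{1/4}\hat q_n,\ n^{-1/4}N_n\big)\Rightarrow\Big(\operatorname{sign}(\xi)\sqrt{2|\xi|},\ \frac{\mathcal E}{\sqrt{2|\xi|}}\Big).$$

**Remark 2.** The first component is the limit found in [18]. Since $|\hat q_n|N_n\Rightarrow\mathcal E$, the samples which estimate the cut point best tend to have the most local optima.

*Proof.* Here $q=0$, $\sigma=1$, and $g$ is odd, with

$$g(s)=\frac{s-1+e^{-s}}{2-e^{-s}},\qquad s\ge0 .$$

Thus $g$ vanishes only at 0, and $g'(s)\sim|s|$ there. All the assumptions of Lemma 3 hold.

Distant fixed points are excluded first. Each assertion in this paragraph holds with probability tending to one. The sample mean is below 1, so a fixed point $x\ge4$ must satisfy $m_{n2}(x)-x=x-m_{n1}(x)\ge x-1$. If $x>\frac23\log n$ this is impossible, because $\max X_i<\frac76\log n$. If $4\le x\le\frac23\log n$, then $j\ge n^{1/3}/4$ observations exceed $x$. By Rényi's representation, $m_{n2}(x)-x$ is at most the average of the first $j$ terms of a single sequence of independent standard exponentials. By the strong law it is less than 2, again a contradiction. The case $x\le-4$ is symmetric. On $[-4,4]$, $S_n\to S$ uniformly. Hence all fixed points lie in the box.

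There is a fixed point in $[s_i,s_{i+1})$ exactly when $0\le-Z_i<G_{i+1}$. Given $\mathcal F_i$, this has probability $\varphi(Z_i)+o(1)e^{-|Z_i|/4}$, where $\varphi(z)=e^{z/2}I(z\le0)$. The sum over $I_n$ of the indicators minus their conditional probabilities is a martingale, with variance $O(1/\delta_n)$ by Lemma 3(ii). So, conditionally on $T_n$,

$$\delta_nN_n=\mathcal L_n(\varphi)+o_p(1)\Rightarrow2\mathcal E .$$

Finally, $\delta_n\sim2|t_n|$, $\sqrt n\,t_n|t_n|/2\sim w_n\Rightarrow\xi$, and $\hat q_n=t_n(1+o_p(1))$. Since $w_n$ is a function of $T_n$, the limits $\mathcal E$ and $\xi$ are independent. ∎

## 4. Limit Theorems on the Line for $k\ge2$

When $k>2$, one interval $[s_i,s_{i+1})$ may carry several fixed points $(x_1,y)$. Each has $y\ge y_i$ and is determined by the vector $\nu=(\nu_2,\dots,\nu_r)$, where $\nu_j$ is the number of points between the $j$th coordinates of $y_i$ and $y$. Let $\chi_{i\nu}$ indicate that such a fixed point exists in the box. When $k=2$, read $a_{12}\nu_2=0$.

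**Proposition 1.** *Under (H1)–(H3), while the scan runs,*

$$P(\{\chi_{i\nu}=1\}\cap\Omega_n\mid\mathcal F_i)\le Ce^{-\gamma|\nu|-\gamma|Z_i|}.$$

*Proof.* By (4), on $\Omega_n$ the fixed point equations say that

$$\begin{gathered}0\le a_{12}\nu_2-Z_i<G_{i+1},\\ \big(y_{ij},\,y_{ij}+(a_*\nu)_j/n\big]\text{ contains exactly }\nu_j\text{ points},\quad j=2,\dots,r,\end{gathered}\tag{6}$$

with the $a_{jl}$ multiplied by factors which are $1+o(1)$ uniformly in $\nu$. The second line forces independent Poisson variables $\Pi_j$, with means at most $(1+o(1))(M_*\nu)_j$, to satisfy $\Pi_j\ge\nu_j$. Let $u$ be the left Perron vector of $M_*$, whose Perron root is less than 1. Chernoff's bound gives $P(u\cdot\Pi\ge u\cdot\nu)\le e^{-\gamma|\nu|}$. The first line forces $Z_i\le C|\nu|$ and $G_{i+1}>-Z_i$. Since $G_{i+1}$ is independent of $\Pi$ and has an exponential tail, the bound follows. ∎

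**Theorem 2.** *Assume (H1)–(H3).*

(i) *If $H(\mu)$ is nonsingular, then $N_n(U)=O_p(1)$ for every sufficiently small neighborhood $U$ of $\mu$.*

(ii) *If $H(\mu)$ is singular, then $N_n(U)\to\infty$ in probability for every neighborhood $U$ of $\mu$.*

*Proof.* (i) Here $q$ is an isolated fixed point and $g'(q_1)>0$. By Lemma 2 and Chernoff's bound, the chance that the scan is in $[z,z+1]$ exactly $j$ steps after first entering it is at most $Ce^{-\gamma j}$. So the expected number of visits to a unit interval is bounded, uniformly in $z$. Summing Proposition 1 over $i$ and $\nu$ gives the result.

(ii) Now $EY=0$. By (5), with probability tending to one $Z_0<0$ and the scan ends above $\sqrt n$. Let $\tau$ be the first $i\ge1$ with $Z_{i-1}+G_i>0$. The lack of memory of the Poisson process and Lemma 2(i) give $Z_\tau=O_p(1)$. Along subsequences, $(Z_{\tau+j})_{j\ge0}$ therefore converges in finite-dimensional distributions to a random walk with steps $Y$. This walk passes from negative to positive values infinitely often. Each $i$ with $Z_i<0<Z_{i+1}$ has $0<-Z_i<G_{i+1}$, and so gives a fixed point with $\nu=0$. The corresponding centers lie in $U$ because the box shrinks. ∎

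**Theorem 3.** *Assume (H1)–(H3), (H4′) and $\det H(\mu)=0$. For every sufficiently small neighborhood $U$ of $\mu$,*

$$\Big(\sqrt n\,g(\hat q_{n1}),\ \ N_n(U)\det\big(I-A(\hat q_n)\big)\Big)\Rightarrow(\sigma\xi,\ \mathcal E).$$

*Proof.* By (H4′), $q$ is an isolated fixed point. Condition on $T_n$. By Lemma 3(i), $N_n(U)=\sum_\nu\sum_{i\in I_n}\chi_{i\nu}$ with probability tending to one. By Proposition 1 and Lemma 3(ii), the terms with $|\nu|>R$ contribute $O(e^{-\gamma R}/\delta_n)$ in mean on $\Omega_n$. It is thus enough to treat a fixed $\nu$.

Let $\chi_i'$ be the indicator of (6) with the exact constants $a_{jl}$. On $\Omega_n$ it differs from $\chi_{i\nu}$ only if $Z_i$ is within $o(1)$ of $a_{12}\nu_2$, or if a Poisson point falls within $o(1/n)$ of one of $r$ given locations. In the latter case a discrepancy has conditional probability $o(1)e^{-\gamma|Z_i|}$. By Lemma 3(ii) and (iii), the number of discrepancies is $o_p(1/\delta_n)$. Moreover $E(\chi_i'\mid\mathcal F_i)=\varphi_\nu(Z_i)+o(1)e^{-\gamma|Z_i|}$, where

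$$\varphi_\nu(z)=\pi_\nu\,e^{-f(q_1)(a_{12}\nu_2-z)}I(z\le a_{12}\nu_2),\qquad \pi_\nu=\prod_{j=2}^re^{-(M_*\nu)_j}\frac{(M_*\nu)_j^{\nu_j}}{\nu_j!}.$$

The variable $\chi_i'$ looks ahead of the scan. Let $\chi_i''$ be $\chi_i'$ times the indicator that $y_{i+m}\ge y_i+a_*\nu/n$, so that $\chi_i''$ is $\mathcal F_{i+m}$-measurable. The last $m$ indices before the scan halts may be ignored. By Lemma 2(iii) and the Cauchy–Schwarz inequality,

$$E(\chi_i'-\chi_i''\mid\mathcal F_i)\le\epsilon(m)e^{-\gamma|Z_i|},\qquad \epsilon(m)\to0\text{ as }m\to\infty .$$

The sum of $\chi_i''-E(\chi_i''\mid\mathcal F_i)$ splits, according to $i$ modulo $m$, into $m$ martingales of variance $O(1/\delta_n)$. Letting $n$ and then $m$ tend to infinity gives $\delta_n\sum_i\chi_{i\nu}=\mathcal L_n(\varphi_\nu)+o_p(1)$. Since $\int\varphi_\nu=\pi_\nu/f(q_1)$, Lemma 3(iii) yields

$$g'(q_1+t_n)\,N_n(U)\Rightarrow\mathcal E\sum_\nu\pi_\nu .\tag{7}$$

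Good's inversion formula [4] states that if $z_l=u\,\phi_l(z)$ for power series with $\phi_l(0)\neq0$, then

$$\sum_\nu u^{\sum_j\nu_j}\,[z^\nu]\prod_l\phi_l(z)^{\nu_l}=\det\big(I-u\,(\partial\phi_l/\partial z_j)(z(u))\big)^{-1}.$$

For $\phi_l(z)=\exp\sum_{j\ge2}M_{jl}(z_j-1)$, the coefficient on the left is $\pi_\nu$. Also $z_l(u)$ is the generating function of the total progeny of a subcritical branching process, so it tends to 1 as $u\uparrow1$. Hence $\sum\pi_\nu=1/\det(I-A_*)$.

Finally, $A(x)$ is Lipschitz. By (2), (5), Lemma 3(i) and regular variation,

$$\det(I-A(\hat q_n))=g'(q_1+t_n)\det(I-A_*)(1+o_p(1)),$$

and $\sqrt n\,g(\hat q_{n1})=w_n+o_p(1)$. As (7) holds conditionally on $T_n$, the two limits are independent. ∎

Solving $\sqrt n\,g(q_1+t_n)=w_n$ gives the following.

**Corollary 1.** *Under the conditions of Theorem 3, if $g'(q_1+t)\sim\alpha\kappa|t|^{\alpha-1}$ as $t\to0$, then*

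$$n^{-(\alpha-1)/(2\alpha)}N_n(U)\Rightarrow\frac{\mathcal E}{\alpha\kappa^{1/\alpha}\det(I-A_*)\,|\sigma\xi|^{1-1/\alpha}} .$$

In this case the number of local optima has the order of $\sqrt n$ times the estimation error. A cubic $g$, for which the error is of order $n^{-1/6}$, gives order $n^{1/3}$.

**Example 1.** Let $F$ be double exponential and let $k$ be any even number. The optimum is unique [21], so its middle cut point is 0. Shift all cut points by a small $t>0$. Every group mean shifts by $t$, except that of the group containing 0, which falls short by an amount asymptotic to a positive multiple of $t^2$. Thus $A$ has eigenvalue 1. Weighting the shortfall by the positive vector $\ell$, and using symmetry, gives $g(q_1+t)\sim\kappa t|t|$ with $\kappa>0$. By Remark 1, Corollary 1 applies with $\alpha=2$. The count near $\mu$ is of order $n^{1/4}$ for every even $k$.

## 5. Multivariate Observations

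Now $d\ge1$ is arbitrary and $D=kd$. The only assumption is the following.

(H5) $F$ has a Lipschitz density on $\mathbb R^d$ with $f(x)\le Ce^{-\gamma|x|}$.

Let $\mathcal M$ be the set of minimizers of $W$. It is compact, its points have distinct centers and cells of positive probability, and $\operatorname{dist}(\mu_n,\mathcal M)\to0$ almost surely [5, Section 4]. Two partitions have equal sums of squares with probability zero. So $\mu_n$, labelled lexicographically, is almost surely unique.

Let $V_j(c)$ be the Voronoi cell of $c_j$, with probability $P_j(c)$ and mean $m_j(c)$. Near $\mathcal M$ one has $\nabla_jW=2P_j(c_j-m_j)$ and, by [12, Lemma C],

$$v^TH(c)v=2\sum_jP_j|v_j|^2-\sum_{j<l}\frac1{2|c_j-c_l|}\int_{V_j\cap V_l}\Lambda_x(v)^2f(x)\,d\mathcal H^{d-1}(x),\tag{8}$$

where $\Lambda_x(v)=2(x-c_l)\cdot v_l-2(x-c_j)\cdot v_j$ and $\mathcal H^{d-1}$ is surface measure. Let $\lambda(c)$ be the larger of $n^{-1/4}$ and the least eigenvalue of $H(c)$.

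**Theorem 4.** *Assume (H5).*

(i) *If $H$ is nonsingular at every point of $\mathcal M$, then $\sup_nEN_n(U)<\infty$ for some neighborhood $U$ of $\mathcal M$.*

(ii) *If $H$ is singular at every point of $\mathcal M$, then $N_n(U)\to\infty$ in probability for every neighborhood $U$ of $\mathcal M$. More precisely, for each $\epsilon>0$ there is a $\gamma>0$ such that*

$$\liminf_nP\{N_n(U)\ge\gamma\log(1/\lambda(\mu_n))\}\ge1-\epsilon .$$

Two tools are needed. Let $E_c$ be the set of $x$ within distance $n^{-2/3}(1+|x|)$ of a hyperplane bisecting two centers of $c$. The first tool, proven in Appendix B, is a bound of Kac–Rice type.

**Lemma 4.** *Under (H5), $H$ is Hölder continuous with exponent $\frac12$ on a compact neighborhood $U_0$ of $\mathcal M$. There are measures $\rho_n$ on $U_0$ satisfying*

$$\rho_n\{c:\lambda(c)\ge t\}\le Ct^{-3D},\qquad0<t\le1,$$

*with the following property. Let $\chi(c)$ be a jointly measurable indicator determined by $c$ and the set of observations in $E_c$. Let $\bar\chi(c)$ be its mean when these observations are replaced by a Poisson process of intensity $nf$. Then*

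$$E\sum_{\text{local optima }c\in U_0}\chi(c)\le\int\bar\chi\,d\rho_n+o(1).$$

To *contract* a pair of observations $(x,y)$ will mean to replace it by

$$\Theta(x,y)=\Big(\frac{3x+y}4,\ \frac{x+3y}4\Big).$$

**Proposition 2.** *Let $c$ be a local optimum, and contract two observations in one of its groups. Then $c$ remains a local optimum, and $W_n(c+u)-W_n(c)$ does not decrease for any $u$. In particular, a global minimizer remains one.*

*Proof.* Cells are convex, so the group sizes $n_j$ and the group means are unchanged. For $x\in V_j(c)$ put $\psi_u(x)=\max_l\{|x-c_j-u_j|^2-|x-c_l-u_l|^2\}$. Since each center is the mean of its group,

$$n\{W_n(c+u)-W_n(c)\}=\sum_jn_j|u_j|^2-\sum_i\psi_u(X_i).\tag{9}$$

On each cell $\psi_u$ is a maximum of affine functions, so contraction cannot increase the last sum. ∎

*Proof of Theorem 4.* For (i), take $U\subset U_0$ on which the least eigenvalue of $H$ is bounded away from zero, and apply Lemma 4 with $\chi(c)=I(c\in U)$. The proof of (ii) has five steps. Note that in this case $\lambda(\mu_n)\to0$ almost surely.

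*Step 1. A region to be walled in.* Fix $c_0\in\mathcal M$ and a unit vector $e_0$ in the kernel of $H(c_0)$. By (8), each nonzero $v$ in the kernel has $\Lambda_x(v)\ne0$ at some point $x$ which has $f(x)>0$ and exactly two nearest centers. So there are finitely many such points whose functionals $\Lambda$ make $v^TH(c_0)v+\sum\Lambda(v)^2$ positive definite. Choose $\beta>0$ with $24\beta$ less than every nonzero $|\Lambda(e_0)|$, and put

$$\mathcal R=\{v:\ |v|\le R,\ \ |\Lambda(v-e_0)|\le12\beta\text{ for each of these }\Lambda\}.$$

Then $0\notin\mathcal R$. Take $R>2$ so large that $v^TH(c_0)v\ge10$ on the spherical part $\mathcal R\cap\{|v|=R\}$. Cover that part by finitely many cubes of diameter at most 1, on whose vertex set $\mathcal V$ the form exceeds 9. The rest of the boundary of $\mathcal R$ lies in finitely many hyperplanes, called *walls*. Exchanging $j$ and $l$ reverses the sign of $\Lambda$, so each wall can be written $\Lambda(v)=b$ with $b\ge12\beta$.

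For a wall with indices $j,l$, put $\alpha_c(x)=|x-c_j|^2-|x-c_l|^2$. Surround its point by a ball $O$ on which $f$ is bounded away from zero, with disjoint balls for different points. Take $O$ so small that, for $c$ near $c_0$, small $h>0$, $|v|\le R$ and $x\in O$, the center of $c+hv$ nearest to $x$ is the $j$th or the $l$th, and

$$|\alpha_{c+hv}(x)-\alpha_c(x)-h\Lambda(v)|\le\beta h.\tag{10}$$

Define a slab and its two outer layers by

$$O_h=\{x\in O:|\alpha_c(x)/h+b|\le4\beta\},\qquad O_h^\pm=\{x\in O_h:\pm(\alpha_c(x)/h+b)\ge3\beta\}.$$

These are convex subsets of $V_j(c)$ with probabilities of exact order $h$. Slabs of different walls are disjoint, and $\psi_{hv}=\max(0,\alpha_{c+hv})$ on $O_h$. For $|v|\le R$, contracting a pair $(x,y)\in O_h^+\times O_h^-$ has the following effects.

(a) If $\Lambda(v)=b$, it lowers $\psi_{hv}(x)+\psi_{hv}(y)$ by at least $\beta h$. Indeed, by (10), $\alpha_{c+hv}/h$ lies in $[2\beta,5\beta]$ at $x$ and in $[-5\beta,-2\beta]$ at $y$. Contraction keeps both signs and lowers the positive value by a quarter of the difference.

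(b) If $|\Lambda(v)-b|\ge6\beta$, it leaves this sum unchanged, since $\alpha_{c+hv}$ has constant sign on $O_h$.

Let $e(c)$ be a measurably chosen unit eigenvector for the least eigenvalue of $H(c)$. The pairs $(c_0,e_0)$ form a compact set, so finitely many of these constructions serve all $c$ near $\mathcal M$. Assign one measurably to each such $c$, in such a way that $e(c)$ is interior to $\mathcal R$, it satisfies the condition of (b) for every wall, and $v^TH(c)v\ge8$ on $\mathcal V$.

Choose $\varrho>1$ so large that in each construction the sets $\varrho^s\mathcal R$, $s\in\mathbb Z$, are disjoint, the slabs for $h$ and $\varrho^sh$ are disjoint when $s\ne0$, and $|\Lambda|\le6\beta\varrho$ on $\mathcal R$. The *scales* of $c$ are the powers $L$ of $\varrho$ in $[\lambda(c)^{-1/2},\lambda(c)^{-1}]$. Their number $J(c)$ is of exact order $\log(1/\lambda(c))$, and $L\le n^{1/4}$. At scale $L$, take $h=L/n$.

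*Step 2. Most scales are good.* Put

$$Y_L(v)=\sum_in\psi_{hv}(X_i)-n\int n\psi_{hv}\,dF .$$

For each wall define a function $w$, vanishing off $\Theta(O_h^+\times O_h^-)$, by

$$w(x',y')=2^d\,\frac{f(x)f(y)}{f(x')f(y')},\qquad(x',y')=\Theta(x,y).$$

It is bounded and supported in $O_h\times O_h$. Put $Q=\sum_{i\ne i'}w(X_i,X_{i'})$ and $\bar Q=n^2F(O_h^+)F(O_h^-)$, which is of exact order $L^2$. For a constant $K$, call $L$ *good* if

1. $Y_L(e(c))\ge-KL^{3/2}$;
2. $Y_L(v)\le L^2$ for all $v\in\mathcal V$;
3. for each wall, $Q\le\bar Q+KL^{3/2}$, and the numbers of observations in $O_h$ and $O_h^\pm$ are within $K\sqrt L$ of $n$ times their probabilities.

For large $n$ this depends only on the observations in $E_c$. Suppose that they are Poisson and that $c$ is fixed. One has $0\le\psi_u(x)\le C|u|(1+|x|)$, and $\psi_u$ vanishes farther than $C|u|(1+|x|)$ from the bisecting hyperplanes. Hence, for $L\le L'$ and $h'=L'/n$,

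$$n\int(n\psi_{hv})^pdF\le C_pL^{p+1},\qquad n\int n\psi_{hv}\;n\psi_{h'v}\,dF\le CL^2L'.$$

The first bound controls the cumulants of $Y_L(v)$. It shows that condition 2 fails with probability $O(L^{-p})$ for every $p$.

For a set $\mathcal S$ of scales let $\Psi=\sum_{L\in\mathcal S}L^{-3/2}n\psi_{he(c)}\ge0$. The second bound gives $n\int\Psi^2dF\le C|\mathcal S|$. By the Poisson Laplace functional and $e^{-z}\le1-z+z^2/2$ for $z\ge0$, condition 1 fails on all of $\mathcal S$ with probability at most $e^{-\gamma K^2|\mathcal S|}$.

The variable $Q$ has mean $\bar Q$ and variance $O(L^3)$. So condition 3 fails with probability at most $C/K^2$, and it does so independently at different scales.

Given $\epsilon>0$, sum over the at most $2^J$ sets $\mathcal S$. For $K$ large and $\lambda(c)$ small, the chance of more than $2\epsilon J$ bad scales is at most $\lambda(c)^{4D}$. Fix such a $K$. Lemma 4, applied over dyadic ranges of $\lambda$, bounds by $Ct^D+o(1)$ the probability that some local optimum near $\mathcal M$ with $\lambda(c)\le t$ has that many bad scales. Since $t$ is arbitrary, $\mu_n$ has at most $2\epsilon J(\mu_n)$ bad scales with probability tending to one.

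Let $\mathcal G_L$ be the event that $c=\mu_n$ lies in a small neighborhood of $\mathcal M$, that $L$ is a good scale of $c$, and that $|n_j/n-P_j(c)|\le n^{-1/4}$ for all $j$. The last condition holds with probability tending to one, since the cells form a Vapnik–Chervonenkis class. The neighborhood is taken so small, and $n$ so large, that all scales are large compared with $K$. Let $\mathcal N_L$ be the event that $W_n$ has a local minimizer in the interior of $\mu_n+h\mathcal R$.

*Step 3. Creating a local minimizer.* On $\mathcal G_L$ put $\Phi(v)=n^2\{W_n(c+hv)-W_n(c)\}\ge0$. Use (9), the identity

$$\sum_jP_j|u_j|^2-\int\psi_u\,dF=W(c+u)-W(c)-\nabla W(c)\cdot u,$$

and the Hölder continuity of $H$. For bounded $v$ they give

$$\Phi(v)=\tfrac12L^2v^TH(c)v-Y_L(v)+o(L^{3/2}).$$

As $\lambda(c)L\le1$, it follows that $\Phi(e(c))\le(K+1)L^{3/2}$. Also $\Phi\ge2L^2$ on $\mathcal V$. The function $W_n(c')-|c'|^2$ is concave, hence so is $L^{-2}\Phi(v)-|v|^2$. Interpolating in the cubes gives $\Phi\ge L^2$ on the spherical part of $\mathcal R$.

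Let $p=\lceil(K+2)\sqrt L/\beta\rceil$. A *list* assigns to each wall a sequence of $p$ ordered pairs of indices, all indices being distinct. It is *admissible* if each pair of observations lies in the set $O_h^+\times O_h^-$ of its wall. Contract all the pairs of an admissible list.

By Proposition 2, $c$ is still a global minimizer and $\Phi$ has nowhere decreased. By (a), $\Phi\ge p\beta L\ge(K+2)L^{3/2}$ on the walls of $\mathcal R$. By (b), $\Phi(e(c))$ is unchanged. So the minimum over $\mathcal R$ is attained in the interior, and the new sample lies in $\mathcal N_L$. By (b) again, $\Phi$ is unchanged on $\varrho^{-s}\mathcal R$ for $s\ge1$. Hence the events $\mathcal N_{L'}$ with $L'<L$ are unaffected.

*Step 4. The cost is bounded.* Let $\mathcal A_L$ be the $\sigma$-field generated by $\mu_n$ and the events $\mathcal N_{L'}$, $L'<L$, and let $\Gamma\in\mathcal A_L$. By condition 3, a sample in $\mathcal G_L$ has at least $\prod\{\bar Q(1-CL^{-1/2})\}^p$ admissible lists, the product being over the walls. Therefore

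$$P(\Gamma\cap\mathcal G_L)\le\sum_{\text{lists}}E\Big[I(\Gamma\cap\mathcal G_L,\text{ list admissible})\prod\{\bar Q(1-CL^{-1/2})\}^{-p}\Big].$$

In each term change variables by the linear map which contracts the listed pairs. The sample density becomes the density of the new sample times the product of $w$ over those pairs. By Step 3, outside a null set the new sample has the same $\mu_n$, hence the same $w$ and $\bar Q$, and it lies in $\Gamma\cap\mathcal N_L$.

For a fixed new sample, the sum of these products over all lists is at most $\prod Q^p$, with $Q$ computed from the new sample. Contraction moves $2p$ of the $O(L)$ points in a slab, so it changes $Q$ by $O(L^{3/2})$. Thus $Q\le\bar Q(1+CL^{-1/2})$ whenever some list contributes. Since $p=O(\sqrt L)$, there is a constant $K'$ with $P(\Gamma\cap\mathcal G_L)\le K'P(\Gamma\cap\mathcal N_L)$. That is,

$$P(\mathcal N_L\mid\mathcal A_L)\ge P(\mathcal G_L\mid\mathcal A_L)/K'.\tag{11}$$

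*Step 5. Conclusion.* Let sums run over the $J=J(\mu_n)$ scales of $\mu_n$. By Step 2, $J^{-1}\sum P(\mathcal G_L^c\mid\mathcal A_L)$ has mean at most $2\epsilon+o(1)$. By Markov's inequality and (11),

$$\sum P(\mathcal N_L\mid\mathcal A_L)\ge J/(2K')$$

with probability at least $1-4\epsilon-o(1)$. Given $\mu_n$, the martingale $\sum\{I(\mathcal N_L)-P(\mathcal N_L\mid\mathcal A_L)\}$ has variance at most $J$, and $J\to\infty$. So at least $J/(3K')$ of the events $\mathcal N_L$ occur, with probability at least $1-4\epsilon-o(1)$.

They give distinct local minimizers within $O(n^{-3/4})$ of $\mu_n$. With probability tending to one these lie in $U$ and have no empty group, so they are local optima. Since $\epsilon$ is arbitrary, the proof is complete. ∎

## Appendix A

*Proof of Lemma 1.* Given the observations in the windows, the others are independent, with the law of $F$ conditioned off the windows. By (H3) this law is a mixture of $k+1$ components. For each group cut out by $q^-$ there is a uniform law on a fixed interval in that group, with fixed weight $\gamma$, and there is a remainder.

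Compare two configurations in the windows whose counts are $o(n)$ and whose counts and sums differ by $o(\sqrt n)$. Record the number of remainder points and, for each group, the number of its uniform and window points together. By the local limit theorem for the multinomial distribution, the two laws of this vector are $o(1)$ apart in total variation. Couple them to agree, and use the same remainder points.

The group sums are then shifted sums of uniform variables, whose numbers have exact order $n$. Their means differ by $o(\sqrt n)$ and their variances have ratio tending to one. By the local limit theorem for densities, their laws are also $o(1)$ apart.

Two independent copies of the window configuration differ by $o_p(\sqrt n)$ in counts and sums, since the windows have probability $o(1)$. So $T_n$ and the configuration are asymptotically independent in total variation. The Poisson approximation to the binomial count of window points completes the proof. ∎

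*Proof of Lemma 2.* A step starts from a state satisfying (3), where $y_i-\eta(s_i)=O(\varepsilon_n)$. Until the bounds $\log^2n$ are exceeded, (4) holds with $a_{jl}(x(s_i))$ for each point passed.

Pass the points one at a time, in the order in which they are found, beginning with $s_{i+1}$. A point of window $l$ pushes the $j$th cut, $j\ge2$, over an unexplored interval. The points in that interval will be called its children of type $j$. Given the past, their number is Poisson with mean $M_{jl}(x(s_i))(1+o(1))$. The $o(1)$ is $O(\varepsilon_n)$ in the Lipschitz case.

The points passed can thus be coupled between two multitype Poisson Galton–Watson processes with means $M_{jl}(x(s_i))(1\pm o(1))$. Both are uniformly subcritical, because $M_*$ has spectral radius less than 1. Their total progenies have uniformly exponential tails, and the means of these progenies are Lipschitz in the parameters. An oversized step has probability $O(e^{-\gamma\log^2n})$, which together with $P(\Omega_n)\to1$ proves the first assertion.

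Let $\Delta_{i+1}$ be the increase of $nS_{n1}$. In the limit it is $a_{11}$ plus $a_{12}$ times the number of descendants of type 2, and $G_{i+1}$ is an independent exponential variable. This proves (i).

Up to the stated errors, $G_{i+1}$ has mean $1/f(s_i)$, and $\Delta_{i+1}$ has mean

$$\frac{M_{11}+(M_{12},\dots,M_{1r})(I-M_*)^{-1}(M_{21},\dots,M_{r1})^T}{f(s_i)}=\frac{1-g'(s_i)}{f(s_i)},$$

with $M$ evaluated at $x(s_i)$. This proves (ii). Part (iii) holds because $M_{j+1,j}>0$ for each $j$. ∎

*Proof of Lemma 3.* Let $R_n\to\infty$ slowly, with $R_n\le\log n$, and put $\beta_n=1/R_n$. Restrict $T_n$ so that $R_n^{-1}\le|w_n|\le R_n$ and so that, with conditional probability tending to one, $\Omega_n$ holds, the scan is complete, and the $o_p(1)$ term in (5) is below $R_n^{-3}$.

Since $g'(q_1)=0$ and $g'$ is Lipschitz and regularly varying, $n^{-1/3}\le|t_n|\le n^{-\gamma}$. By Karamata's theorem $\delta_n$ has the exact order of $|w_n|/(\sqrt n|t_n|)$. So $\delta_n\to0$ and $\delta_n\ge n^{-1/2+\gamma}$. Also $g'(s)\sim f(q_1)\delta_n$ uniformly for $|s-q_1-t_n|\le2\beta_n|t_n|$.

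Consequently $|\sqrt n\,g(s)-w_n|\ge\gamma R_n^{-2}$ whenever $|s-q_1-t_n|\ge\beta_n|t_n|/2$. With (5) this proves (i). It also shows that, with probability tending to one, the scan enters $I_n$ below 0 and leaves it above $\gamma\sqrt n/\log^2n$.

Start the sequence $Z_i$ at the first index of $I_n$, renumbered 0. Once the scan leaves $I_n$ or halts, continue with independent increments distributed as $Y+\delta_n$. By Lemma 2, all increments now have conditional mean $\delta_n(1+o(1))$, uniformly exponential tails, and conditional laws tending to that of $Y$. In particular $Z_i\to\infty$. Let $\tilde{\mathcal L}_n$ be $\delta_n$ times the occupation measure of this sequence.

Put $\theta=2\delta_n/EY^2$ and $\Upsilon(z)=\min(1,e^{-\theta z})$. For fixed $a>0$,

$$E(e^{-a\theta(Z_{i+1}-Z_i)}\mid\mathcal F_i)=1+\tfrac12\theta^2EY^2\,(a^2-a+o(1)).\tag{A1}$$

Taking $a=\frac12$ shows that $\Upsilon^{1/2}(Z_i-z)$ is a supermartingale for each $z$. Since $EY^+>0$, its conditional decrease is at least $\gamma\theta$ when $|Z_i-z|\le\gamma$. Hence

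$$E(\tilde{\mathcal L}_n[z,z+1]\mid\mathcal F_0)\le C\,\Upsilon^{1/2}(Z_0-z).\tag{A2}$$

This proves (ii). Applied from the time at which the scan leaves $I_n$, where $\theta Z_i\to\infty$, it also shows that $\tilde{\mathcal L}_n(\varphi)-\mathcal L_n(\varphi)=o_p(1)$.

By (A2) the random measures $\tilde{\mathcal L}_n$ are tight. Let $\mathcal L$ be a subsequential limit. For continuous $\varphi$ of compact support, the martingale $\sum\{\varphi(Z_{i+1})-E(\varphi(Z_{i+1})\mid\mathcal F_i)\}$ has variance $O(1/\delta_n)$. It follows that $\mathcal L(\varphi)=\mathcal L(E\varphi(\cdot+Y))$ almost surely. So $\mathcal L$ is invariant for the random walk with steps $Y$. A centered walk whose steps have a density is Harris recurrent, and its $\sigma$-finite invariant measures are the multiples of Lebesgue measure [16, Chapter 3]. Thus $\mathcal L$ is a random multiple of Lebesgue measure.

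The multiple is identified by a martingale of the Azéma–Yor type [1]. Let $\omega(z)=E(z+Y)^+-z^+$, which decays exponentially and has integral $EY^2/2$. By (A1) with $a=1$,

$$E(\Upsilon(Z_{i+1})\mid\mathcal F_i)-\Upsilon(Z_i)=-\theta\omega(Z_i)+o(\theta)e^{-\gamma|Z_i|}+o(\theta^2)e^{-\theta|Z_i|}.$$

Put $\Xi_i=\theta\sum_{j<i}\omega(Z_j)$, and for fixed $t>0$ consider the bounded process

$$e^{-t\Xi_i}\{1+t-t\Upsilon(Z_i)\}.$$

Since $1-\Upsilon(z)\le\theta z^+$, the terms of order $\theta$ in its conditional increments cancel. What remains is $o(\theta)e^{-\gamma|Z_i|}+o(\theta^2)e^{-\theta|Z_i|}$, and by (A2) the sum of these has mean $o(1)$. The process starts at 1 with probability tending to one and ends at $(1+t)e^{-t\Xi_\infty}$. Therefore $Ee^{-t\Xi_\infty}\to1/(1+t)$.

As $\Xi_\infty=\tilde{\mathcal L}_n(\omega)/\int\omega$, the multiple is standard exponential. Part (iii) follows, the tails of $\varphi$ being controlled by (A2). ∎

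## Appendix B

*Proof of Lemma 4.* Let $c,c'$ be near $\mathcal M$, with $t=|c-c'|$ small, and put $R=C\log(1/t)$. The region $|x|>R$ contributes $O(t)$ to (8). On $|x|\le R$, map each bisecting hyperplane of $c$ onto that of $c'$ by a rigid motion which moves points by $O(Rt)$. The integrands change by $O(R^3t)$.

A face is cut out of its hyperplane by affine functions, which change by $O(Rt)$. None of them vanishes identically on the hyperplane, because the centers are distinct. So the faces differ by sets of measure $O(R^dt)$. The $P_j$ are Lipschitz, and the Hölder continuity follows.

If $U_0$ is small, each $V_j(c)\setminus E_c$ contains one of finitely many fixed balls of positive probability. The number of local optima is at most polynomial in $n$ [7]. Hence local optima for which some $V_j(c)\setminus E_c$ holds fewer than $\gamma n$ observations contribute $o(1)$ to the expectation.

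For the others, sum over the assignment of indices to groups and over the set of indices in $E_c$. In each group replace one variable outside $E_c$ by the group mean $c_j$, with Jacobian $n_j^d$. Integrating out the other variables outside $E_c$ gives the contribution

$$\int_{U_0}E\Big[\chi(c)\prod_jI(n_j'\ge\gamma n)\,n_j^d\,f_j^{*n_j'}(n_jc_j-\Sigma_j)\Big]dc.\tag{B1}$$

Here the expectation is over an ordinary sample with $c$ fixed. The numbers $n_j$ and $n_j'$ count the observations in $V_j(c)$ and $V_j(c)\setminus E_c$, and $\Sigma_j$ is the sum of those in $V_j(c)\cap E_c$. The density $f_j$ is $f$ conditioned on $V_j(c)\setminus E_c$. Its mean is $\bar m_j=m_j(c)+O(n^{-2/3})$.

The $m$-fold convolution of a density bounded by $b$ is bounded by $C_d\,b\,m^{-d/2}$ [2]. Apply this after exponentially tilting $f_j$ by a vector of length $m^{-1/2}$ in the direction of $z$. For large $m$ this gives

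$$f_j^{*m}(m\bar m_j+z)\le Cm^{-d/2}e^{-|z|/\sqrt m}.$$

In (B1), $z=n_j'(c_j-\bar m_j)+\sum(c_j-X_i)$, the sum being over $V_j(c)\cap E_c$. Since $\int_{E_c}(1+|x|)^p\,dF=O(n^{-2/3})$ for every $p$, this sum exceeds $\sqrt n$ in norm with probability smaller than any power of $n$.

The law of the observations in $E_c$ has bounded density with respect to the Poisson law. Indeed, at a configuration of $j$ points this density is $P(\Pi'=n-j)/P(\Pi=n)$, where $\Pi$ and $\Pi'$ are Poisson with means $n$ and $n(1-F(E_c))\ge n/2$. Thus (B1) is at most $\int\bar\chi\,d\rho_n+o(1)$, where

$$d\rho_n=Cn^{D/2}e^{-\gamma\sqrt n|\nabla W(c)|}\,dc .$$

If $t\le n^{-1/4}$, then $\rho_n(U_0)\le Cn^{D/2}\le Ct^{-2D}$. If $t>n^{-1/4}$, cover $\{\lambda\ge t\}$ by $O(t^{-2D})$ balls of radius $\gamma t^2$ centered in that set. On each ball $H\ge\frac t2I$, so $\nabla W$ is one to one with Jacobian at least $(t/2)^D$. Each ball therefore has $\rho_n$-measure at most $Ct^{-D}$. ∎
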